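# Smallest Rank First: The Sample Complexity of Efficient Low-Rank Tensor Recovery in Every Tree Format

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many Gaussian measurements an efficient algorithm needs to recover a low-rank tensor. We treat the Tucker, tensor train and all other tree formats of fixed order, with arbitrary dimensions and ranks. The answer is an explicit number $m_*$, obtained by compressing unfoldings in increasing order of rank. For an $n\times n\times n$ tensor of multilinear rank $r_1\le r_2\le r_3$,
$$m_*\asymp r_1n^{3/2}+\sqrt{r_1}\,r_2n+r_3n+r_1r_2r_3 .$$
A nested single-mode iteration recovers any fixed tensor of the format in polynomial time from $O(m_*)$ measurements, with no logarithmic factor and no condition number. Conversely, estimators that are polynomials of degree $D$ fail below $m_*/D^{O(1)}$ measurements, even without noise. The two bounds also match in their dependence on the noise level.

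**Keywords.** low-rank tensor recovery, tree tensor formats, sequential truncation, sample complexity, low-degree polynomials

## 1. Introduction

Multiway data in imaging, signal processing and quantum tomography are often observed through far fewer linear measurements than they have entries. The standard model for an unknown $T\in\mathbb R^{n_1\times\cdots\times n_d}$ is
$$y=\mathscr A(T)+\tau z\in\mathbb R^m. \tag{1.1}$$
Here the entries of $\mathscr A$ and $z$ are independent $\mathcal N(0,1/m)$ variables, and $\tau\ge0$. When $m$ is much smaller than $N=n_1\cdots n_d$, one assumes that certain unfoldings of $T$ have low rank. Different choices of unfoldings give the Tucker, tensor train [13] and hierarchical Tucker [7] formats.

In these formats the tensor restricted isometry property holds once $m$ is roughly the number of parameters [15]. Efficient methods need more. Consider Tucker tensors with dimensions $n$ and ranks $r$. Among convex approaches, the nuclear norm of a balanced unfolding uses $r^{\lfloor d/2\rfloor}n^{\lceil d/2\rceil}$ measurements [12]. Non-convex methods with a spectral start [8, 10, 18] reach at best $rn^{d/2}+r^d$. Their guarantees depend on the smallest singular value over all modes. They therefore involve the largest rank, and they deteriorate without bound for ill-conditioned tensors.

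The closest lower bound is due to Luo and Zhang [10], who established a low-degree barrier at $n^{d/2}$. It does not describe the role of the ranks. A smaller sample size announced in the preprint [1] is at odds with this barrier, and we do not use it as a benchmark.

Zhang, Zhu and Zhang [22] proposed the single-mode quasi Riemannian gradient descent (SM-QRGD), building on the sequential thresholding of [6]. Their guarantee requires $m\gtrsim\kappa_1^2r_1^2n^{d-1}$. This is large, but it involves the rank $r_1$ and condition number $\kappa_1$ of only one mode. They also observed numerically that the mode of smallest rank is the best one to treat first.

In this work we show that this ordering governs the recovery problem itself. Compressing an unfolding of rank $r$, in a tensor that currently has $N$ entries, costs $r\sqrt N$ measurements. Let $m_*$ be the total cost when the smallest rank is always taken first.

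- A polynomial-time algorithm recovers any fixed tensor of the format from $O(m_*)$ measurements (Theorem 3.4).
- Polynomials of degree $D$ need $m_*/D^{O(1)}$ measurements (Theorem 3.5).

To our knowledge, neither bound was known. For equal Tucker ranks, $m_*\asymp rn^{d/2}+r^d$ over the whole range $1\le r\le n$. For unequal ranks, the improvement on earlier guarantees can be a power of $n$, and the bottleneck can occur at an intermediate mode.

**Organization.** Section 2 fixes notation and reviews related algorithms. Section 3 presents the algorithm and the main results. Section 4 concludes, and Section 5 contains the proofs.

## 2. Preliminary

### 2.1 Notations and Tensor Operations

The order $d\ge2$ is fixed. Constants $C$, and those implicit in $\asymp$ and $O(\cdot)$, depend at most on $d$.

- *Unfoldings.* For a nonempty proper subset $S\subset[d]$, the matrix $\mathscr M_S(X)$ has rows indexed by the modes in $S$ and columns by the other modes. Write $n_S=\prod_{i\in S}n_i$.
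- *Splits.* The pair $\{S,S^c\}$ is a split, and $S$ and $S^c$ are its sides. Two splits are compatible if a side of one is contained in a side of the other.
- *Norms.* The nuclear norm is $\|\cdot\|_*$. The sum of the $r$ largest singular values is $\|\cdot\|_{(r)}$.
- *Factors.* For $B,B'\in\mathbb R^{n\times r}$, let $\operatorname{dist}_O(B,B')=\min_O\|B-B'O\|_F$, where $O$ ranges over orthogonal matrices. For a symmetric $H$ with eigenpairs $(\lambda_i,v_i)$ in decreasing order, let $\mathscr B_r(H)$ have columns $\sqrt{\max(\lambda_i,0)}\,v_i$ for $i\le r$.

**Definition 2.1 (Tree format).** A format consists of a family of pairwise compatible splits with integer bounds $r_S\ge1$. We identify it with the set
$$\Theta=\{X:\operatorname{rank}\mathscr M_S(X)\le r_S\text{ for every split in the family}\}.$$
We always replace $r_S$ by $\min(r_S,n_S,n_{S^c})$, which does not change the set.

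The sides $\{i\}$ give the Tucker format, and the sides $\{1,\dots,i\}$ give tensor trains. The nodes of a dimension tree give the hierarchical Tucker format.

### 2.2 Related Algorithms

The methods of [6, 15, 22] form a gradient step $W=X+\mathscr A^*(y-\mathscr AX)$ and truncate it. In [6, 22] the truncation is the sequentially truncated HOSVD [20]. Their analysis assumes a restricted isometry on all rank-$r$ matrices of the shape $n\times q$ of the first unfolding. This requires about $r(n+q)$ measurements.

The column space of that unfolding is cheaper to find than the unfolding itself. If $q\ge n$ and $X$ is independent of $\mathscr A$, the noise in $WW^T$ is close to a multiple of the identity, and $r\sqrt{nq}$ measurements suffice. This observation underlies the spectral methods of [9, 11, 21].

The difficulty is that the iterates depend on $\mathscr A$. A union bound over a family with $v$ parameters raises the cost to $\sqrt{rqv}$; compare Lemma 5.1. We can afford $v\asymp nr$, which may be much smaller than the dimension of $\Theta$.

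## 3. Algorithm and Main Results

### 3.1 Nested Single-Mode Algorithm

**Definition 3.1 (Reduction and critical sample size).** Choose a split of smallest rank $r$, and a side $S$ with $n:=n_S\le q:=n_{S^c}$. Ties are broken by any fixed rule. The reduced format $\Theta'$ is formed as follows.

- The modes in $S$ are replaced by one mode of dimension $r$.
- Splits with a side contained in $S$ are dropped, including the chosen split.
- Every other split has a side contained in $S^c$. That side keeps its rank bound.

The retained sides are nested or disjoint, so $\Theta'$ is a format. Iteration gives $\Theta=\Theta_1,\dots,\Theta_{K+1}$, where the last format has no constraint and $K\le2^d$. Let $N_k$ be the number of entries of a tensor in $\Theta_k$, and let $\bar r_k$ be the rank chosen at step $k$. Define
$$m_*(\Theta)=\sum_{k=1}^K\bar r_k\sqrt{N_k}+N_{K+1}.$$

We view tensors as $n\times q$ matrices through $\mathscr M_S$, and reduced tensors as $r\times q$ matrices.

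**Lemma 3.2.** If $X\in\Theta$ and $V\in\mathbb R^{n\times r}$, then $V^TX\in\Theta'$. If $X'\in\Theta'$ and $V_0$ consists of $r$ columns of $I_n$, then $V_0X'\in\Theta$.

*Proof.* A linear map on the modes in $S$ cannot increase the rank of an unfolding whose row modes lie in $S^c$. This proves the first claim, and the second for retained splits. For a dropped split with side $S'\subseteq S$, the matrix $\mathscr M_{S'}(V_0X')$ has at most $r\le r_{S'}$ nonzero rows. ∎

Below, $\rho$ is an upper bound on $\|T\|_F$, $\epsilon$ is the target accuracy, and $u$ is a confidence parameter. We write $\mathscr A_V(X')=\mathscr A(VX')$. The map $\operatorname{basis}(\cdot)$ returns an orthonormal basis of the column space, by a rule that depends only on that space. The absolute constant $c_0$ is fixed in Section 5.2.2.

**Algorithm 1.** $\mathrm{NSM}(\Theta,\mathscr A,y,\rho,\epsilon,u)$

If $\Theta$ has no constraint, return the least-squares solution. Otherwise take $n,q,r,\Theta'$ from Definition 3.1, and set $p=nr$ and $B_0=0\in\mathbb R^{n\times r}$. For $t=0,1,\dots$, put $\epsilon_t=2^{-t}\rho$ and do the following.

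1. Draw a standard Gaussian $G_t\in\mathbb R^{n\times r}$. Set $V_t=\operatorname{basis}(B_t+\epsilon_tG_t/\sqrt{p+u})$.
2. Set $X_t=V_t\cdot\mathrm{NSM}(\Theta',\mathscr A_{V_t},y,\rho,c_0\epsilon_t,p+3u)$.
3. If $\epsilon_t\le\epsilon/10$, return $X_t$.
4. With $V=V_t$ and $X=X_t$, compute
$$Q=I-VV^T,\qquad e=y-\mathscr A(X),\qquad W=X+Q\mathscr A^*(e),\qquad H=WW^T-\tfrac qm\|e\|^2Q. \tag{3.1}$$
5. Set $B_{t+1}=\mathscr B_r(H)$.

All iterations use the same measurements. Two features control the resulting dependence.

First, the inner problem is solved from scratch, as in variable projection [5]. An iteration therefore sees the past only through $V_t$, and the inner solver never uses the part of $\mathscr A$ that produces the noise in (3.1).

Second, step 1 makes the law of $V_t$ comparable, at cost $e^{O(p+u)}$, to a law that does not depend on the data. Adding noise to permit the reuse of a sample is an idea from adaptive data analysis [3].

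### 3.2 Complexity Analysis and Comparison

Let $L=1+\log_2(\rho/\epsilon)$. A call makes at most $L+5$ iterations, and $L$ grows by at most a constant at each level. There are thus $O(L^K)$ iterations in total. Each consists of standard linear algebra of cost polynomial in $m$ and $N$.

**Proposition 3.3 (Tucker format).** Let $d\ge3$, $r_1\le\dots\le r_d$, $r_i\le n_i$ and $r_d\le r_1\cdots r_{d-1}$. Then
$$m_*\asymp\prod_{i=1}^dr_i+\sum_{i=1}^dr_in_i+\sum_{k=1}^dr_k\sqrt{r_1\cdots r_{k-1}\,n_k\cdots n_d}. \tag{3.2}$$

The hypotheses hold for the multilinear rank of every nonzero tensor, after relabeling its modes. The first two terms count parameters, and the third is the price of efficient computation. Table 1 compares the bounds for $d=3$ and $n_i=n$.

| Method | Order of the sample size | At ranks $(n^{0.1},n^{0.7},n^{0.7})$ |
|---|---|---|
| SM-QRGD [22] | $\kappa_1^2r_1^2n^2$ | at least $n^{2.2}$ |
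| Spectral start [8, 10, 18] | at least $r_3n^{3/2}$, growing with the condition number | at least $n^{2.2}$ |
| Nuclear norm of the best unfolding | $r_1n^2$ | $n^{2.1}$ |
| **This paper, both bounds** | $r_1n^{3/2}+\sqrt{r_1}r_2n+r_3n+r_1r_2r_3$ | $n^{1.75}$ |
| Number of parameters | $r_3n+r_1r_2r_3$ | $n^{1.7}$ |

*Table 1. In the example, the second mode is the bottleneck.*

### 3.3 Convergence and Recovery Guarantee

**Theorem 3.4 (Recovery guarantee).** Let $\Theta$ be a format with at least one split, and let $p=nr$ be as in Algorithm 1. Let $s\ge1$ and $0<\epsilon\le\rho$. Fix any $T$ with $\|T\|_F\le\rho$ and $\operatorname{dist}(T,\Theta)\le\epsilon/C$. If
$$m\ge Cs\,(1+\tau^2/\epsilon^2)\,m_*(\Theta),$$
then Algorithm 1 with $u=sp$ returns $X$ with $\|X-T\|_F\le\epsilon$, with probability at least $1-CL^2e^{-sp}$.

For $\tau=0$ and $T\in\Theta$, the sample size does not depend on $\epsilon$. The same $Cm_*$ measurements give $L$ bits of accuracy for any $L\le e^{p/4}$, with failure probability at most $Ce^{-p/2}$. No assumption is made on singular values, and the ranks may be overestimated.

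**Theorem 3.5 (Matching lower bound).** For every format $\Theta$ there is a random tensor $T\in\Theta$, independent of $(\mathscr A,z)$, with $\mathbb E\|T\|_F^2=1$ and $\|T\|_F\le N^{1/4}$, that has the following property. For all $m\ge1$, $\tau\ge0$ and $D\ge1$, every tensor-valued polynomial $f$ of degree at most $D$ in the entries of $(\mathscr A,y)$ satisfies
$$\mathbb E\|f(\mathscr A,y)-T\|_F^2\ \ge\ 1-CD^{4d+22}\,\frac{\max\{1,\ m/(1+\tau^2)\}}{m_*(\Theta)}.$$

The zero estimator has error $1$. Thus saving a factor $N^\gamma$ in Theorem 3.4 requires degree $N^{\Omega(\gamma)}$. Theorem 3.5 is unconditional for polynomials. Reading it as hardness for all efficient algorithms is the usual low-degree heuristic [16], which we do not prove.

**Remark 3.6 (Unknown format).** Let $\tau=0$. There are $N^{O(1)}$ formats, so we may run the algorithm for each and keep the output with the smallest residual on $m$ further measurements. Except with probability $N^{O(1)}e^{-cm}$, these measurements preserve the norms of all candidate errors within a factor $2$. The error is then at most $4\epsilon$ whenever the run for some format succeeds. Hence the smallest $m_*(\Theta)$ over all formats containing $T$ is attained without knowing the tree or the ranks.

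## 4. Conclusion

For every tree format of fixed order, treating one unfolding at a time in increasing order of rank attains the low-degree limit on the number of Gaussian measurements, up to powers of the degree. Conditioning plays no role in this limit. Our guarantee holds for each fixed tensor with high probability, rather than simultaneously for all tensors. Its proof uses rotation invariance, so it does not cover entrywise sampling.

## 5. Appendix

### 5.1 Sample Complexity Analysis

*Proof of Proposition 3.3.* Put $P_k=r_1\cdots r_{k-1}n_k\cdots n_d$, which is nonincreasing in $k$. Since $r_k\le\prod_{i\ne k}r_i$, we have $r_k^2\le r_kn_k\le P_k$. Label modes of equal rank in the order in which they are chosen.

As long as mode $k$ is the chosen side, we have $N_k=P_k$ and $r_kn_k\le r_k\sqrt{P_k}$. If this happens for every $k$, then (3.2) follows.

Otherwise, at some first step $k$ the complementary side is chosen, so $n_k\ge\sqrt{P_k}$. All remaining splits are dropped, and the final size is $r_kn_k$. The product $\prod_ir_i$ and every term of (3.2) with index above $k$ are at most $P_{k+1}=r_kP_k/n_k\le r_kn_k$. So (3.2) holds in this case too. ∎

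### 5.2 Proofs of Main Results

#### 5.2.1 Useful Lemmas

We use three standard facts.

- A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $\sqrt{2v}$ with probability at most $e^{-v}$.
- For an $n\times q$ standard Gaussian matrix with $n\le q$, $\ \mathbb P(\max_i|\sigma_i-\sqrt q|>\sqrt n+t)\le2e^{-t^2/2}$ [2].
- Positive semidefinite matrices satisfy $\|A^{1/2}-A'^{1/2}\|_F^2\le\|A-A'\|_*$ [14].

The constants in Lemmas 5.1–5.3 are absolute.

**Lemma 5.1.** Let $Z$ be an $n'\times q$ standard Gaussian matrix with $n'\le n\le q$. Let $\Delta$ be a fixed matrix with $q$ columns, and let $v\ge nr$. Each of the following holds with probability at least $1-e^{-v}$:
$$\|Z\Delta^T\|_{(r)}\le C\sqrt v\,\|\Delta\|_F,\qquad \|ZZ^T-qI\|_{(r)}\le C(v+\sqrt{rqv}).$$

*Proof.* The first quantity is $\|\Delta\|_F$-Lipschitz in $Z$. Its mean is at most $\sqrt r\,\mathbb E\|Z\Delta^T\|_F\le\sqrt{rn}\,\|\Delta\|_F$.

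For the second, let $\phi(Z)$ be the Euclidean norm of the $r$ largest numbers $|\sigma_i(Z)-\sqrt q|$. The vector of singular values is $1$-Lipschitz in the Frobenius norm, and hence so is $\phi$. Also $\mathbb E\phi\le C\sqrt{rn}$. Thus $\phi\le C\sqrt v$ with the stated probability. Finally, $\|ZZ^T-qI\|_{(r)}\le2\sqrt{rq}\,\phi+\phi^2$. ∎

**Lemma 5.2.** For every symmetric $H$ and every $B'\in\mathbb R^{n\times r}$,
$$\operatorname{dist}_O(\mathscr B_r(H),B')^2\le4\|H-B'B'^T\|_{(r)}.$$

*Proof.* Put $B=\mathscr B_r(H)$, $A=BB^T$, $A'=B'B'^T$ and $E=H-A'$. Weyl's inequalities give $\lambda_{r+i}(H)\le\lambda_i(E)$ and $\lambda_i(H)\ge\lambda_i(E)$.

The nonzero eigenvalues of $H-A$ are the positive $\lambda_{r+i}(H)$ and the negative eigenvalues of $H$. Each is therefore dominated in modulus by a distinct eigenvalue of $E$. Hence $\|H-A\|_{(r)}\le\|E\|_{(r)}$. Since $A-A'$ has rank at most $2r$,
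$$\|A-A'\|_*\le2\|A-A'\|_{(r)}\le4\|E\|_{(r)}.$$
On the other hand,
$$\operatorname{dist}_O(B,B')^2=\operatorname{tr}A+\operatorname{tr}A'-2\|A^{1/2}A'^{1/2}\|_*\le\|A^{1/2}-A'^{1/2}\|_F^2\le\|A-A'\|_*.\qquad∎$$

For an $n\times q$ matrix $T_0$ of rank at most $r$, choose $R\in\mathbb R^{q\times r}$ with orthonormal columns such that $T_0RR^T=T_0$. Put $B_*=T_0R$.

**Lemma 5.3 (One step from a fixed subspace).** Let $V\in\mathbb R^{n\times r}$ be deterministic with orthonormal columns. Let $X=VX'$, where $X'$ is a function of $(\mathscr A_V,y)$ and independent randomness. Define $Q,e,W,H$ by (3.1). Let $v\ge nr$ and $M_v=v+\sqrt{rqv}$, and assume
$$m\ge CM_v,\qquad\|T-T_0\|_F\le\zeta,\qquad(\|QT\|_F+\tau)\sqrt{M_v/m}\le\zeta.$$
Outside an event of probability $Ce^{-v}$, we have $\|\mathscr A(QT)\|\le2\|QT\|_F$, and the condition
$$\max\{\|X-VV^TT\|_F,\ \|\mathscr A(X-VV^TT)\|\}\le\zeta \tag{5.1}$$
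implies $\operatorname{dist}_O(\mathscr B_r(H),B_*)\le\hat C\zeta$, for an absolute constant $\hat C\ge1$.

*Proof.* Write $QT=\|QT\|_FF$ with $QF=F$ and $\|F\|_F=1$, and put $a=\mathscr A(F)$. If $Q=0$, the terms involving $F$, $a$ and $Z$ below are absent.

The vectors $a$ and $z$ are independent $\mathcal N(0,I/m)$. Outside an event of probability $Ce^{-v}$,
$$\|a\|,\|z\|\le2,\qquad\big|\|a\|^2-1\big|+|\langle a,z\rangle|\le C\sqrt{v/m}.$$
This gives the first assertion. Next,
$$e=\mathscr A(VV^TT-X)+\|QT\|_F\,a+\tau z.$$
With $\nu=\|e\|/\sqrt m$, condition (5.1) therefore gives
$$\nu\sqrt{M_v}\le3\zeta,\qquad\big|\langle a,e\rangle-\|QT\|_F\big|\le C\zeta. \tag{5.2}$$

Condition on $\mathscr A_V$, $a$, $z$ and the extra randomness. This fixes $y$, $X$ and $e$. The restriction of $\mathscr A$ to $\{Y:QY=Y,\ \langle Y,F\rangle=0\}$ is independent of these variables. Consequently
$$Q\mathscr A^*(e)=\langle a,e\rangle F+\nu\big(Z-\langle Z,F\rangle F\big),$$
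where $Z$ is conditionally standard Gaussian on $\{Y:QY=Y\}$. Its coordinate along $F$ is an auxiliary independent variable. Thus $W=T_0+\nu Z+\Delta$, where
$$\Delta=\Delta_0-\nu\langle Z,F\rangle F,\qquad\Delta_0=(T-T_0)+(X-VV^TT)+(\langle a,e\rangle-\|QT\|_F)F.$$
The matrix $\Delta_0$ is fixed by the conditioning, and $\|\Delta_0\|_F\le C\zeta$.

Let $\Pi=I-RR^T$. Apply Lemma 5.1 in an orthonormal basis of the range of $Q$, with the matrices $\Delta_0\Pi$ and $F\Pi$. Gaussian concentration also gives $|\langle Z,F\rangle|+\|ZR\|_F\le C\sqrt v$. By (5.2), outside conditional probability $Ce^{-v}$,
$$\|\Delta\|_F+\nu\|ZR\|_F\le C\zeta,\qquad\nu\|Z\Pi\Delta^T\|_{(r)}+\nu^2\|ZZ^T-qQ\|_{(r)}\le C\zeta^2.$$
Since $T_0\Pi=0$,
$$H-(WR)(WR)^T=\nu^2(ZZ^T-qQ)-\nu^2(ZR)(ZR)^T+\nu(Z\Pi\Delta^T+\Delta\Pi Z^T)+\Delta\Pi\Delta^T.$$
Every term has $\|\cdot\|_{(r)}$-norm at most $C\zeta^2$. Lemma 5.2 gives $\operatorname{dist}_O(\mathscr B_r(H),WR)\le C\zeta$. Finally, $\|WR-B_*\|_F\le\nu\|ZR\|_F+\|\Delta\|_F\le C\zeta$. ∎

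The last lemma describes the distribution used for the lower bound.

**Lemma 5.4.** Let $1\le r\le\sqrt N$ and $h=r\sqrt N$. Let $T_1,\dots,T_r$ be independent, each a tensor product of $d$ independent uniform unit vectors. Put
$$T=r^{-1/2}\sum_{c=1}^rT_c,\qquad\eta=\|T\|_F^2-1,\qquad\xi=(T,\eta)\in\mathbb R^{N+1}.$$
The cumulant tensors $\mathcal K_k$ of $\xi$ satisfy $\mathcal K_1=0$ and
$$\|\mathcal K_k\|_F\le(2k)^{(d+3)k}\,h^{-(k-1)/2}.$$

*Proof.* We have $\eta=r^{-1}\sum_{c\ne c'}\langle T_c,T_{c'}\rangle$, so $\mathbb E\xi=0$. The tensor $\mathcal K_k$ has $2^k$ blocks. Consider one with $a$ arguments $T$ and $b=k-a$ arguments $\eta$. By multilinearity, it equals $r^{-a/2-b}$ times a sum, over labels, of joint cumulants of $a$ tensors $T_c$ and $b$ scalars $\langle T_c,T_{c'}\rangle$.

Form a graph on the labels that occur, with one edge for each scalar. If it is disconnected, the cumulant vanishes by independence. Otherwise there are at most $b+1$ labels. So at most $(2k)^{2k}r^{b+1}$ terms remain.

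Consider a moment $\mathbb E[\chi\bigotimes_jT_{c_j}]$ with $a'$ tensor factors, where $\chi$ is a product of $b'$ of the scalars. Using an independent copy, marked by a tilde, its squared Frobenius norm equals
$$\mathbb E\Big[\chi\tilde\chi\prod_j\langle T_{c_j},\tilde T_{c_j}\rangle\Big].$$
This is the mean of a product of $a'+2b'\le2k$ factors, each an inner product of two independent rank-one tensors. Independent uniform unit vectors in $\mathbb R^{n_i}$ satisfy
$$\mathbb E\langle x,\tilde x\rangle^{2k}\le(2k-1)!!\,n_i^{-k}\le(k/n_i)^k.$$
By Hölder's inequality, the squared norm is at most $(k^{d/2}N^{-1/2})^{a'+2b'}$.

The absolute values of the coefficients in the moment–cumulant formula sum to at most $k^k$. Hence the block has norm at most
$$(2k)^{2k}\,k^k\,k^{dk/2}\;r\,h^{-a/2}N^{-b/2}.$$
Use $N\ge h$ and $r\le\sqrt h$, and sum over the blocks. ∎

#### 5.2.2 Proof of Theorem 3.4

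Set $c_0=1/(2\hat C)$. For $u\ge1$ let
$$M=m_*(\Theta)+u+\sqrt{uN_2},$$
where the last term is omitted if $K=0$. We prove the following by induction on $K$.

**Claim.** There is a constant $C_K$ with the following property. Suppose $\|T\|_F\le\rho$, $\ \epsilon\le\rho$, $\ \operatorname{dist}(T,\Theta)\le\epsilon/C_K$ and $m\ge C_KM(1+\tau^2/\epsilon^2)$. Then the output satisfies
$$\max\{\|X-T\|_F,\ \|\mathscr A(X-T)\|\}\le\epsilon$$
with probability at least $1-C_KL^2e^{-u}$.

The theorem follows from the claim. Indeed, $n\le q$ and $N_2=rq$ give
$$p\le r\sqrt N,\qquad\sqrt{pN_2}=r\sqrt N, \tag{5.3}$$
so $M\le3s\,m_*$ when $u=sp$.

*Base case.* If $K=0$, then $\mathscr A(X-T)$ is the projection of $\tau z$ onto the range of $\mathscr A$. With probability at least $1-3e^{-u}$, its norm is at most $\tau(\sqrt N+\sqrt{2u})/\sqrt m$ and $\sigma_{\min}(\mathscr A)\ge1/2$. This proves the claim.

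Now let $K\ge1$, and let $T_0$ be a nearest point to $T$ in the closed cone $\Theta$. Then $\|T_0\|_F\le\rho$, so $\operatorname{dist}_O(B_0,B_*)\le\epsilon_0$. Every scale used by the algorithm satisfies $\epsilon_t\ge\epsilon/20$. Put $v=p+3u$. By (5.3),
$$m_*(\Theta')+v+\sqrt{vN_2}\le3M. \tag{5.4}$$
The left side bounds both $M_v$ and the value of $M$ for the inner call, because $N_k$ is nonincreasing.

*Step 1: a fixed subspace.* Fix $t$. Call $V$ admissible if $\|(I-VV^T)T\|_F\le4\epsilon_t$. Run steps 2, 4 and 5 with a deterministic admissible $V$. We have
$$y=\mathscr A_V(V^TT)+\big(\mathscr A(QT)+\tau z\big).$$
The operator $\mathscr A_V$ is Gaussian, and the bracket is independent of it. So the inner problem is an instance of (1.1), with squared noise level at most $\tau^2+16\epsilon_t^2$. By Lemma 3.2, $\operatorname{dist}(V^TT,\Theta')\le\epsilon/C_K$.

Take $\zeta=c_0\epsilon_t$. By (5.4), for $C_K$ large enough, the inner call satisfies the hypotheses of the claim with accuracy $\zeta$. The hypotheses of Lemma 5.3 hold as well. Success of the inner call is exactly (5.1). Therefore, except with probability $\pi:=C'L^2e^{-v}$, where $C'$ depends only on $C_{K-1}$,
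$$\operatorname{dist}_O(B_{t+1},B_*)\le\epsilon_{t+1},\qquad\|X_t-T\|_F\le5\epsilon_t,\qquad\|\mathscr A(X_t-T)\|\le9\epsilon_t. \tag{5.5}$$

Write $\omega=(\mathscr A,z)$. For admissible $V$, let $b_t(\omega,V)$ be the probability, over the randomness of the inner call, that (5.5) fails. Set $b_t=0$ for other $V$. We have shown that
$$\mathbb E_\omega\,b_t(\omega,V)\le\pi\qquad\text{for every }V. \tag{5.6}$$

*Step 2: the subspace chosen by the algorithm.* Let $\sigma=\epsilon_t/\sqrt{p+u}$, and let $\mu_t$ be the law of $\operatorname{basis}(B_*+\sigma G)$ for a standard Gaussian $G$. This law does not depend on $\omega$.

Condition on $\omega$ and on all earlier iterations. Suppose $\|B_t-B_*O\|_F\le\epsilon_t$ for some orthogonal $O$.

Except with probability $e^{-u}$, we have $\sigma\|G_t\|_F\le2\epsilon_t$. Since $Q=I-V_tV_t^T$ annihilates $B_t+\sigma G_t$, we then have
$$\|QT_0\|_F=\|QB_*O\|_F\le3\epsilon_t.$$
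As $\|T-T_0\|_F\le\epsilon_t$, the matrix $V_t$ is admissible.

Right multiplication by $O$ preserves column spaces and the law of $G$. Hence $\operatorname{basis}(B_*O+\sigma G)$ also has law $\mu_t$. The density of $B_t+\sigma G$ relative to $B_*O+\sigma G$ has second moment
$$\exp\big(\|B_t-B_*O\|_F^2/\sigma^2\big)\le e^{p+u}.$$
The current iteration depends on the past only through $(\omega,V_t)$. By Cauchy–Schwarz and $b_t^2\le b_t$, the conditional probability that $V_t$ is admissible and (5.5) fails is at most
$$\Big(e^{p+u}\int b_t(\omega,V)\,d\mu_t(V)\Big)^{1/2}.$$
By Jensen's inequality and (5.6), its expectation is at most $(e^{p+u}\pi)^{1/2}=\sqrt{C'}\,Le^{-u}$.

*Step 3: all iterations.* Sum over the at most $L+5$ possible times of a first failure. For $C_K$ large enough, (5.5) holds at every iteration with probability at least $1-C_KL^2e^{-u}$. At termination $9\epsilon_t\le\epsilon$, which proves the claim. ∎

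#### 5.2.3 Proof of Theorem 3.5

We follow the idea of Schramm and Wein [16] of averaging over the signal and bounding the result by cumulants; see [4, 17, 19] for later developments. Their Gaussian argument uses additive noise, which may be absent here. We replace it by an approximate rotation that exchanges the signal direction with the response.

*Step 1: reduction to one stage.* Put $\bar r_{K+1}=\lfloor\sqrt{N_{K+1}}\rfloor$. Choose $k\le K+1$ maximizing $h=\bar r_k\sqrt{N_k}$, so that $h\ge m_*/(2K+2)$.

All rank bounds in $\Theta_k$ are at least $\bar r_k$. Thus $\Theta_k$ contains every sum of $\bar r_k$ rank-one tensors. By Lemma 3.2, it embeds in $\Theta$ by a coordinate isometry. The entries of $\mathscr A$ outside those coordinates are independent of the signal and the remaining data, so we may condition on them. Discarding the corresponding coordinates of $f$ only reduces its error.

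It therefore suffices to treat the tensor $T$ of Lemma 5.4, with $r=\bar r_k$, $N=N_k$ and order at most $d$. Note that $\mathbb E\|T\|_F^2=1$ and $\|T\|_F\le\sqrt r$.

Put $\alpha=(1+\tau^2)^{-1/2}$ and $\beta=\tau\alpha$. After rescaling, the $j$th measurement tensor and its response are
$$(A_j,y_j)=J\gamma_j,\qquad J=\begin{pmatrix}I&0\\ \alpha T^T&\beta\end{pmatrix}.$$
Here $T$ is viewed as a vector, and $\gamma_1,\dots,\gamma_m$ are independent standard Gaussian vectors in $\mathbb R^{N+1}$. Matrices of size $N+1$ will act on each of the $m$ samples separately. Define
$$\varrho=D\sqrt{\max(1,\alpha^2m)},\qquad\Lambda=(6D)^{d+3},\qquad\delta=\Lambda^2\varrho/\sqrt h,\qquad\delta_1=6D\sqrt\delta.$$
We shall prove
$$\mathbb E\|f-T\|_F^2\ge1-(72D^2)^4\delta^2, \tag{5.7}$$
which implies the theorem. If $\delta_1>1/(12D)$, the right side is negative. So assume $\delta_1\le1/(12D)$.

*Step 2: Hermite coordinates.* For a tensor-valued polynomial $g(\theta)=\sum_{\mathbf i}g_{\mathbf i}\theta^{\mathbf i}$, put $\|g\|_\circ^2=\sum_{\mathbf i}\mathbf i!\,\|g_{\mathbf i}\|_F^2$. The transform $\hat f(\theta)=\mathbb Ef(\theta+\gamma)$ sends Hermite polynomials to monomials. Hence $\mathbb E\|f(\gamma)\|_F^2=\|\hat f\|_\circ^2$. On polynomials of degree at most $D$:

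- The gradient has norm at most $\sqrt D$. So does its adjoint, contraction with $\theta$, on degree at most $D-1$.
- For a linear map $\Omega$, we have $\|g\circ\Omega\|_\circ\le\max(1,\|\Omega\|)^D\|g\|_\circ$.

Let $f_T=f\circ J$ and $g=\hat f$. Gaussian smoothing with covariance $\Sigma$ acts on polynomials as $\exp(\frac12\nabla^T\Sigma\nabla)$. Computing $JJ^T-I$ gives
$$\widehat{f_T}(\theta)=\big(e^{\langle\xi,\mathcal D\rangle}g\big)(J\theta),\qquad\mathcal D=\Big(\alpha\sum_j\nabla_{A_j}\partial_{y_j},\ \tfrac{\alpha^2}2\sum_j\partial_{y_j}^2\Big). \tag{5.8}$$
The components of $\mathcal D$ commute and lower the degree, so every power series in $\mathcal D$ terminates. By Cauchy–Schwarz over $j$, each polynomial $g'$ of degree at most $D$ satisfies
$$\|\mathcal Dg'\|_\circ\le\alpha\sqrt m\,\|\nabla^2g'\|_\circ\le\varrho\|g'\|_\circ.$$

*Step 3: normalized moments.* Let $\Phi(w)=\mathbb Ee^{\langle\xi,w\rangle}=e^{\Psi(w)}$. Define the power series $U_\ell$ by
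$$\mathbb E\big[\xi^{\otimes\ell}e^{\langle\xi,w\rangle}\big]=U_\ell(w)\,\Phi(w).$$
Then $U_\ell$ is the sum, over partitions of $[\ell]$, of the tensor products of $\nabla^{|I|}\Psi$ over the blocks $I$.

Write a tensor-valued series as $U(w)=\sum_iU^{(i)}[w^{\otimes i}]$, with coefficients symmetric in the $w$ slots, and put
$$[U]=\sum_{i\le D}\varrho^i\,\|U^{(i)}\|_F.$$
This quantity is submultiplicative under tensor products. Contracting two tensors along any indices gives Frobenius norm at most the product of their norms. Hence any contraction of $U(\mathcal D)$ with a polynomial $g'$ of degree at most $D$ has $\|\cdot\|_\circ$-norm at most $[U]\,\|g'\|_\circ$.

The $i$th coefficient of $\nabla^j\Psi$ is $\mathcal K_{i+j}/i!$. Let $1\le j\le2D$. By Lemma 5.4, and since $i+j\le2(i+j-1)$ when $i+j\ge2$,
$$[\nabla^j\Psi]\le\sum_{\substack{i\le D\\ i+j\ge2}}\frac{\Lambda^{i+j}\varrho^i\,h^{-(i+j-1)/2}}{i!}\le\sum_{\substack{i\le D\\ i+j\ge2}}\frac{\delta^{i+j-1}}{i!}\le3\,\delta^{\max(1,\,j/2)}.$$
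There are at most $\ell^\ell$ partitions of $[\ell]$. Therefore
$$[U_1]\le3\delta,\qquad[U_\ell]\le\delta_1^{\,\ell}\quad(1\le\ell\le2D). \tag{5.9}$$
In particular $\mathbb E\eta^{2D}\le\delta_1^{2D}$, because this moment is an entry of $U_{2D}(0)$.

Put $\bar g=\Phi(\mathcal D)g$. By (5.8), the correlation $\mathbb E\langle T,f\rangle=\mathbb E\langle T,\widehat{f_T}(0)\rangle$ is the value at $0$ of the first $N$ components of $U_1(\mathcal D)$ contracted with $\bar g$. Hence
$$|\mathbb E\langle T,f\rangle|\le3\delta\,\|\bar g\|_\circ. \tag{5.10}$$

*Step 4: bounding $\|\bar g\|_\circ$.* Set
$$\Omega=\begin{pmatrix}I-(1-\beta)TT^T&\alpha T\\-\alpha T^T&\beta\end{pmatrix}.$$
This matrix is orthogonal when $\|T\|_F=1$. Comparison with that case gives $\|\Omega\|\le1+2|\eta|$. Direct multiplication gives
$$J\Omega=I+E,\qquad E=\begin{pmatrix}-(1-\beta)TT^T&\alpha T\\-\alpha(1-\beta)\eta T^T&\alpha^2\eta\end{pmatrix}.$$
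By (5.8) and Taylor's formula,
$$\widehat{f_T}(\Omega\theta)=\sum_{a=0}^D\frac1{a!}\Big\langle(E\theta)^{\otimes a},\ \big(e^{\langle\xi,\mathcal D\rangle}\nabla^ag\big)(\theta)\Big\rangle.$$

Now average over $T$. The term $a=0$ becomes $\bar g$. For $a\ge1$, the tensor $E^{\otimes a}$ is a sum of $4^a$ blocks. Each is a subarray of some $\xi^{\otimes\ell}$ with $a\le\ell\le2a$, times a constant of modulus at most $1$. Its averaged contribution is obtained by contracting the corresponding subarray of $U_\ell(\mathcal D)$ with $\nabla^a\bar g$, and then with $\theta^{\otimes a}$. By (5.9), this contribution has norm at most $D^{a/2}\delta_1^aD^{a/2}\|\bar g\|_\circ$. Therefore
$$\big\|\mathbb E_T[\widehat{f_T}\circ\Omega]-\bar g\big\|_\circ\le(e^{4D\delta_1}-1)\|\bar g\|_\circ\le\tfrac12\|\bar g\|_\circ.$$
We have $\mathbb E_T\|\widehat{f_T}\|_\circ^2=\mathbb E\|f\|_F^2$. The Cauchy–Schwarz and Minkowski inequalities give
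$$\|\bar g\|_\circ\le2\,\mathbb E_T\big[(1+2|\eta|)^D\|\widehat{f_T}\|_\circ\big]\le2(1+2\delta_1)^D\big(\mathbb E\|f\|_F^2\big)^{1/2}\le3\big(\mathbb E\|f\|_F^2\big)^{1/2}.$$

Put $x=(\mathbb E\|f\|_F^2)^{1/2}$. Combining the last bound with (5.10),
$$\mathbb E\|f-T\|_F^2\ge1-18\delta x+x^2\ge1-81\delta^2.$$
This proves (5.7). ∎
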